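# Tensor Response Regression with a Different Unknown Separable Covariance for Every Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed tensor models usually give each observation one latent scale, which a high-dimensional response reveals almost exactly. We ask how much more can be latent. We study tensor response regression with independent tensor normal errors in which every observation has its own unknown covariance matrix on every mode. No eigenvalue bound or mixing law is assumed. Let $p$ be the number of response entries, $d$ the largest mode dimension, $q$ the number of predictors and $n$ the sample size. For tensors of fixed order at least three with comparable, growing mode dimensions, we construct an estimator that is asymptotically equivalent to generalized least squares with all covariances known. It requires the largest leverage of that oracle to be $o\{1/(qd)\}$ and $\log n=o(p/d)$, which allows $n\ll p$. Under a stronger leverage condition, the equivalence holds for every shape with $d^2/p\to0$. This threshold is sharp: if $d^2/p\not\to0$, no estimator has the oracle's accuracy uniformly, and for vectors and matrices none comes within a constant factor. The estimator is the limit of a geometrically convergent reweighting algorithm. Least squares is a valid starting point when the covariances are mutually comparable. Our starting points for the general case are not known to be computable in polynomial time.

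*Keywords:* Adaptive estimation, Generalized least squares, Incidental parameters, Matrix $t$-distribution, Tensor analysis.

## 1 Introduction

Images, relational arrays and multiway time series are naturally recorded as tensors, and regression with a tensor response is now a standard way to relate them to covariates (Li and Zhang, 2017; Sun and Li, 2017). The usual error model is the tensor normal distribution, whose covariance is a Kronecker product of one matrix per mode (Hoff, 2011).

To accommodate heavy tails, Wang, Zhang and Mai (2023) divided a tensor normal error by one random scalar; see also Llosa-Vite and Maitra (2022). They observed that a large response makes this scalar easy to estimate, so that reweighting removes its effect. They left open how to allow different tail behavior along different modes. They also noted that the matrix $t$-distribution of Dickey (1967), whose latent variable is a Wishart matrix, has no evident higher-order version. Both questions lead to models in which each observation carries entire latent covariance matrices. This is an extreme form of the incidental parameter problem of Neyman and Scott (1948).

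Estimation under unknown, observation-specific covariances is listed among the open directions in Maleki et al. (2026). For spherical covariances, Chierichetti et al. (2014) and Compton and Valiant (2024) nearly attain the known-variance rate for a common mean. Compton and Schramm (2026) treat regression with a scalar response. For unrestricted covariances, Diakonikolas et al. (2025) obtain the worst-case Euclidean rate up to logarithms when a fraction of the covariances is bounded and the sample size exceeds the dimension. That rate can be polynomially worse than the known-covariance rate. In a separate line of work, Franks et al. (2026) and He and Cheng (2026) estimate one Kronecker covariance from mean-zero data without eigenvalue conditions. Their results do not apply directly here, because the error in a preliminary fit can be arbitrarily large compared with the noise in an observation's most precise directions.

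This article makes four contributions.

First, we show that for tensors of order three or more with comparable mode dimensions, a different unknown separable covariance for each observation costs asymptotically nothing, provided that the leverages are small and $n$ is not exponentially large. The difference between our estimator and the oracle is sub-Gaussian and of smaller order than the oracle's error, in every direction.

Second, we identify the shapes for which such adaptation is possible. With a polynomially large sample and small leverages, the condition $d^2/p\to0$ is necessary and sufficient. Vectors and matrices never satisfy it.

Third, we give two initial estimators whose accuracy does not depend on any condition number. One uses a tempered profile likelihood. The other uses symmetry and a complex-analytic bound on the number of well-behaved local maxima of the likelihood along a line.

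Finally, we obtain efficient inference for a higher-order matrix $t$-distribution, without any moment condition on the errors. In this model, matrix weights can improve on the best latent scalar weights by a factor of order $p$.

Section 2 gives notation and the distributions. Section 3 states the model, Section 4 the estimators, and Section 5 the results. Section 6 is a short discussion. All proofs are in the Appendix.

## 2 Tensor notation and mode-wise heavy tails

### 2.1 Notation

We identify a tensor in $\mathbb R^{p_1\times\cdots\times p_M}$, $p_m\ge2$, with its vectorization. Put
$$p=\prod_mp_m,\qquad p_{-m}=p/p_m,\qquad d=\max_mp_m,\qquad T=p/d,\qquad \gamma=d^2/p=d/T .$$

- The mode-$m$ matricization of $z$ is $z_{(m)}\in\mathbb R^{p_m\times p_{-m}}$.
- A *Kronecker matrix* has the form $G_M\otimes\cdots\otimes G_1$ with $G_m\in\mathbb R^{p_m\times p_m}$. The set of those with positive definite factors is $\mathcal K$.
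- $H_m^{(m)}$ acts as $H_m$ on mode $m$ and as the identity on the other modes. The space of all sums $\sum_mH_m^{(m)}$ is $\mathfrak g$, and $\mathfrak s$ is its subspace of symmetric matrices.
- $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

The order $M$ is fixed. Positive constants $c,C$ may change from line to line. They depend only on $M$, and also on $K$ when Condition B of Section 5 is in force.

### 2.2 Tensor distributions with latent matrices

**Definition 1.** Let $Z\sim N(0,I_p)$, and let $\Sigma_1,\dots,\Sigma_M$ be positive definite. Let $S_1,\dots,S_M$ be independent of each other and of $Z$. Each $S_m$ is $I$, or $(\chi^2_{\nu_m}/\nu_m)I$, or Wishart with identity scale and $p_m+\nu_m-1$ degrees of freedom, where $\nu_m>0$. The law of
$$\big(\Sigma_M^{1/2}S_M^{-1/2}\otimes\cdots\otimes\Sigma_1^{1/2}S_1^{-1/2}\big)Z$$
is called a *mode-wise $t$-distribution*.

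One scalar factor gives the tensor $t$-distribution of Wang, Zhang and Mai (2023). One Wishart factor with $M=2$ gives the matrix $t$-distribution. One could also rescale the slices of each mode by separate random variables, in the manner of Finegold and Drton (2011). In all these cases the error is tensor normal given the latent variables.

We use the following known fact about a single tensor. Define
$$f_z(\Omega)=\tfrac12(z^\top\Omega z-\log\det\Omega),\qquad \Phi(z)=\inf_{\Omega\in\mathcal K}f_z(\Omega),$$
and let $\widehat\Omega(z)$ be the minimizer when it exists and is unique.

**Lemma 1** (He and Cheng, 2026, Lemma 1 and Corollary 1, for one observation). *There are constants $0<a_1<a_2$ such that, if $\gamma\le c$, the following set $\mathcal G$ has standard Gaussian measure at least $1/2$. It consists of the $z$ for which $\widehat\Omega(z)$ exists, $\|\log\widehat\Omega(z)\|\le C\sqrt\gamma$, and*
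$$a_1\|H\|_F\le\|Hz\|\le a_2\|H\|_F\quad\text{for all }H\in\mathfrak g. \tag{1}$$

## 3 Tensor response regression with observation-specific covariances

Let $X_1,\dots,X_n$ be fixed predictors spanning $\mathbb R^q$. Write $k=pq$, let $\beta\in\mathbb R^k$ be the vectorized coefficient tensor, and put $A_i=X_i^\top\otimes I_p$. The model is
$$y_i=A_i\beta+\Omega_i^{-1/2}Z_i,\qquad i=1,\dots,n, \tag{2}$$
where the $Z_i\sim N(0,I_p)$ are independent and $\Omega_1,\dots,\Omega_n\in\mathcal K$ are unknown. The distributions of Section 2.2 are covered by conditioning on their latent variables.

An oracle that knows every $\Omega_i$ uses generalized least squares,
$$\widehat\beta^{\rm GLS}=J^{-1}\sum_iA_i^\top\Omega_iy_i\sim N(\beta,J^{-1}),\qquad J=\sum_iA_i^\top\Omega_iA_i .$$
We measure error by $\|v\|_J^2=v^\top Jv$, so the oracle's squared error is $\chi^2_k$. Its largest leverage is
$$h=\max_i\|\Omega_i^{1/2}A_iJ^{-1}A_i^\top\Omega_i^{1/2}\|\ \ge q/n .$$
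When the $\Omega_i$ are equal, $h$ is the usual maximal leverage.

Our conditions involve the covariances only through $h$. A small $h$ does not restrict condition numbers. For example, if $q=1$ and $X_i=1$, any list of precision matrices in which each occurs at least $r$ times has $h\le1/r$.

## 4 Matrix reweighting and its initialization

### 4.1 The reweighting algorithm

Profiling out the covariances gives the objective $\sum_i\Phi(y_i-A_ib)$. It equals $-\infty$ whenever $b$ fits one observation exactly, so its global minimum is useless. We use the following iteration instead.

**Algorithm 1.** Given $b^{(0)}$, repeat for $j=0,1,\dots$:

1. For each $i$, compute $\widehat\Omega_i=\widehat\Omega(y_i-A_ib^{(j)})$ from that one residual.
2. Let $b^{(j+1)}$ minimize $\sum_i(y_i-A_ib)^\top\widehat\Omega_i(y_i-A_ib)$.

Output $\widehat\beta=\lim_jb^{(j)}$ and $\widehat J=\sum_iA_i^\top\widehat\Omega(y_i-A_i\widehat\beta)A_i$.

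Step 1 is a geodesically convex problem (Wiesel, 2012). If any procedure in this section is undefined for the given data, its output is set to zero.

### 4.2 Initialization by tempering

For a sufficiently small constant $\lambda>0$, let $\widetilde\beta^{\rm T}$ be one draw from the density proportional to
$$\exp\Big\{-\lambda\sum_i\Phi(y_i-A_ib)\Big\}. \tag{3}$$
This is a profile version of a fractional posterior (Bhattacharya, Pati and Yang, 2019). Tempering makes the singularities of the likelihood integrable.

### 4.3 Initialization by symmetry

Fix a sufficiently small constant $\delta_0>0$. For $y,v\in\mathbb R^p$, let $\mathcal A(y,v)$ be the set of $t\in\mathbb R$ with the following property. For some invertible Kronecker matrix $G$, the vectors $z=G(y-tv)$ and $w=Gv$ satisfy $w\ne0$, $z^\top w=0$ and, for all $H\in\mathfrak g$,
$$z^\top Hz=\operatorname{tr}H,\qquad \tfrac{a_1}4\|H\|_F\le\|Hz\|\le4a_2\|H\|_F,\qquad |w^\top Hz|\le\delta_0\|H\|_F\|w\| . \tag{4}$$
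These $t$ are well-behaved local minima of $\Phi(y-tv)$. Lemma 5 shows that there are at most $Cd$ of them.

Put $\mathcal S(y,v)=\sum_{t\in\mathcal A(y,v)}\operatorname{sign}(t)$, and let $\widetilde\beta^{\rm S}$ minimize the integer-valued function
$$b\mapsto\sup_{v\in\mathbb R^k}\Big|\sum_i\mathcal S(y_i-A_ib,A_iv)\Big| . \tag{5}$$
The criterion is related in spirit to regression depth (Rousseeuw and Hubert, 1999) and to the balance tests of Compton and Valiant (2024).

## 5 Theoretical properties

### 5.1 Equivalence with the oracle

Define
$$\varepsilon^2=\frac{d^2}p+hqd+\frac{d\log n}p .$$
We consider three conditions.

- **(A)** $\varepsilon\le c$, for a sufficiently small constant $c$.
- **(B)** $d^3\le Kp$, for a given constant $K$.
- **(C)** $nh^2\le(pq)^{-C_0}$, for a sufficiently large constant $C_0$.

**Theorem 1.** *Under model (2), suppose that A and B hold and $b^{(0)}=\widetilde\beta^{\rm T}$, or that A and C hold and $b^{(0)}=\widetilde\beta^{\rm S}$. There is a random vector $\xi$, with $\mathbb Ee^{v^\top\xi}\le e^{C\varepsilon^2\|v\|^2}$ for all $v\in\mathbb R^k$, such that with probability at least $1-Ce^{-d}$,*
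$$J^{1/2}(\widehat\beta-\widehat\beta^{\rm GLS})=\xi,\qquad\|\xi\|\le C\varepsilon\sqrt{pq},\qquad e^{-C\varepsilon}J\preceq\widehat J\preceq e^{C\varepsilon}J. \tag{6}$$

Condition B holds whenever $M\ge3$ and the mode dimensions are comparable. For a $d\times d\times d$ response with fixed $q$ and $h\asymp1/n$, we have $\varepsilon\to0$ when $d\to\infty$, $n\gg p^{1/3}$ and $\log n\ll p^{2/3}$. Condition C covers the remaining shapes, at the price of a polynomially large sample.

**Corollary 1.** *In the setting of Theorem 1, let $\varepsilon\to0$. The following hold uniformly in the parameters.*

*(a) $\|\widehat\beta-\beta\|_J^2/(pq)\to1$ in probability.*

*(b) For any nonrandom $v\ne0$, $v^\top(\widehat\beta-\beta)/(v^\top\widehat J^{-1}v)^{1/2}\to N(0,1)$ in distribution.*

*(c) Set $\widehat\beta_j$ to zero when $\widehat\beta_j^2\le4(\widehat J^{-1})_{jj}\log(pq)$. With probability tending to one, the result has no false positives, and its squared Euclidean error is at most $C\log(pq)\sum_{j:\beta_j\ne0}(J^{-1})_{jj}$.*

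### 5.2 Convergence of the algorithm

Conditions B and C are used only for initialization.

**Theorem 2.** *Under model (2) and Condition A, there are a constant $c_0$ and a vector $\xi$ as in Theorem 1 such that the following holds with probability at least $1-Ce^{-d}$. From every $b^{(0)}$ with*
$$\|b^{(0)}-\beta\|_J^2\le c_0T/h, \tag{7}$$
*Algorithm 1 converges to the same limit $\widehat\beta$. This limit satisfies (6), and*
$$\|b^{(j)}-\widehat\beta\|_J\le4^{-j}\|b^{(0)}-\widehat\beta\|_J .$$
*If $\kappa^{-1}\Omega_0\preceq\Omega_i\preceq\kappa\Omega_0$ for some $\Omega_0$ and all $i$, and $\kappa^2hqd\le c$, then ordinary least squares satisfies (7) with probability at least $1-e^{-d}$.*

### 5.3 The dimension threshold

For the converse, take $q=1$ and $X_i=1$. Let $\Theta(R)$ be the set of $(\beta,\Omega_1,\dots,\Omega_n)$ with $h\le2d/n$ and $\|\beta\|_J^2\le Rp$.

**Theorem 3.** *Let $p\to\infty$, $n/(d\log d)\to\infty$ and $R\to\infty$. For any possibly randomized estimators $\check\beta$ and any fixed $x>0$,*
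$$\inf_{\Theta(R)}\mathbb P\big(\|\check\beta-\beta\|_J^2\le xp\big)\le x\,(1-d^2/p)_++o(1).$$

If $M\le2$, then $d^2\ge p$, and no estimator is uniformly within a constant factor of the oracle. The obstruction is not initialization. When $n\gg d^2$, we may take $R=c_0n/(2d^2)$, and then $b^{(0)}=0$ satisfies (7) throughout $\Theta(R)$.

**Corollary 2.** *Let $q=1$, $X_i=1$, $p\to\infty$ and $n=\lceil p^\alpha\rceil$, where $\alpha$ is fixed and sufficiently large. An estimator with $\|\check\beta-\beta\|_J^2\le\{1+o_P(1)\}p$, uniformly over all $\beta$ and all covariances with $h\le2d/n$, exists if and only if $d^2/p\to0$.*

### 5.4 Mode-wise $t$-errors

**Corollary 3.** *Let the errors be independent draws from a mode-wise $t$-distribution with $M\ge3$, arbitrary $\Sigma_m$ and fixed $\nu_m>0$. Suppose that $q$ is fixed, all $p_m\asymp d\to\infty$, and the ordinary leverages of the design are $O(1/n)$. If $d\log^Mn=o(n)$ and $\log n=o(p/d)$, then Algorithm 1 started at $\widetilde\beta^{\rm T}$ has all the properties in Corollary 1. Here $J$ is the information given the latent matrices.*

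For example, let every $S_m$ be Wishart, and take $\Sigma_m=I$, $q=1$ and $X_i=1$. Then $\|\widehat\beta-\beta\|^2=O_P(1/n)$. In contrast, any weighted mean whose scalar weights are functions of the latent matrices has expected squared error at least $p/(n\prod_m\nu_m)$. Both claims are proved in Appendix F.

## 6 Discussion

Under small leverages, a tensor with $d^2\ll p$ contains enough information to supply its own weight matrix. Thus the benefit of high dimension observed for the scalar tensor $t$-model extends to latent covariance matrices on all modes, and this extension first becomes possible at order three.

Several questions remain. We do not know a polynomial-time initializer for unrestricted covariances. Condition A requires $n\gtrsim q^2d$, and we do not know whether the factor $d$ is necessary. In particular, our results do not replace those of Wang, Zhang and Mai (2023) for the scalar model at smaller sample sizes. We have also not computed numerical values for the constants, including $\lambda$ and $\delta_0$.

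## Appendix A. The likelihood of a single tensor

We use standard Gaussian concentration and isoperimetry (Boucheron, Lugosi and Massart, 2013). We also use the matrix Chernoff bounds of Tropp (2012). Consider a sum of independent positive semidefinite $k\times k$ matrices of norm at most $r$, whose mean has extreme eigenvalues $\mu_-$ and $\mu_+$. For $0<\delta\le1$ and $u\ge6\mu_+$,
$$\mathbb P\{\lambda_{\min}\le(1-\delta)\mu_-\}\le ke^{-\delta^2\mu_-/(2r)},\qquad \mathbb P\{\lambda_{\max}\ge(1+\delta)\mu_+\}\le ke^{-\delta^2\mu_+/(3r)},$$
and $\mathbb P(\lambda_{\max}\ge u)\le k2^{-u/r}$. The conjugation argument in Lemma 2 and the extension argument in Lemma 4 follow He and Cheng (2026).

The space $\mathfrak g$ is closed under transposition and under conjugation by invertible Kronecker matrices. Each $H\in\mathfrak g$ is uniquely $\sum_mH_m^{(m)}$ with $\operatorname{tr}H_m=0$ for $m\ge2$. The summands are orthogonal and can be recovered by normalized partial traces. Hence
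$$\|H\|_F^2=\sum_mp_{-m}\|H_m\|_F^2,\qquad\|H\|\le\sqrt{M/T}\,\|H\|_F,\qquad\|H_m\|\le2\|H\|. \tag{8}$$
For an invertible Kronecker matrix $G$,
$$\Phi(Gz)=\Phi(z)+\log|\det G|,\qquad\widehat\Omega(Gz)=G^{-\top}\widehat\Omega(z)G^{-1}. \tag{9}$$

For $\Omega\in\mathcal K$, put $G=\Omega^{1/2}$ and $\Omega[H]=Ge^HG$. As $H$ ranges over $\mathfrak s$, these matrices exhaust $\mathcal K$. The function $g(t)=f_x(\Omega[tH])$ is convex, with
$$2g'(0)=x^\top GHGx-\operatorname{tr}H,\qquad2g''(t)=\|He^{tH/2}Gx\|^2 .$$
Call $x$ *regular* if it satisfies (1) with constants $a_1/8$ and $8a_2$. Note that $T\ge2/\gamma$ is large whenever $\gamma$ is small.

**Lemma 2.** *Let $x$ be regular, $\|\log\Omega\|\le1$, and $|x^\top GHGx-\operatorname{tr}H|\le\sigma\|H\|_F$ for all $H\in\mathfrak s$.*

*(a) $\|HGx\|\le C\|H\|_F$. If $\|H\|\le\sqrt M$, then $g''\ge c\|H\|_F^2$ on $[0,1]$.*

*(b) If $\sigma\le c\sqrt T$, then $\widehat\Omega(x)$ exists and equals $\Omega[H]$ for some $H$ with $\|H\|\le\sqrt M$.*

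*(c) If $\widehat\Omega(x)=\Omega[H]$ with $\|H\|\le\sqrt M$, then $\|H\|_F\le C\sigma$ and $f_x(\Omega)-\Phi(x)\le C\sigma^2$.*

*The same statements hold over $\mathbb C$, with Hermitian factors and with $\mathfrak g+\mathrm i\mathfrak g$ in place of $\mathfrak g$.*

*Proof.* For an invertible Kronecker matrix $B$, write $HBx=B(B^{-1}HB)x$. Regularity shows that $\|HBx\|$ is comparable to $\|H\|_F$, with constants depending only on $\|B\|$ and $\|B^{-1}\|$. This proves (a). It also gives $g''>0$ for all $H\ne0$, so minimizers are unique.

If $\|H\|_F=\sqrt T$, then (8) and (a) give $g(1)-g(0)\ge cT-\sigma\sqrt T/2>0$. By convexity along rays, the minimum is attained inside this sphere. This proves (b).

In (c) we have $g'(1)=0$. Thus $c\|H\|_F^2\le-g'(0)\le\sigma\|H\|_F/2$, and $g(0)-g(1)\le-g'(0)$. The complex case is identical, with conjugate transposes. ∎

Define the symmetric sets
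$$\mathcal N(\eta)=\{z+\Delta:z\in\mathcal G,\ \|\Delta\|<\eta\sqrt T\}.$$
Put $\psi(z)=\widehat\Omega(z)z$ and $\rho(z)=\psi(z)-z$. Both are odd functions. Let $P(x)$ be the orthogonal projection onto $\mathfrak gx$.

For $Z\sim N(0,I_p)$, the matrix $\mathbb EP(Z)$ commutes with every Kronecker product of orthogonal matrices, so it is scalar. Since $\dim\mathfrak g\le Md^2$,
$$\mathbb EP(Z)\preceq M\gamma I. \tag{10}$$

**Lemma 3.** *There is a constant $\eta_0$ such that the following hold for $\sqrt\gamma\le\eta\le\eta_0$.*

*(a) $\mathbb P\{Z\notin\mathcal N(\eta)\}\le e^{-\eta^2T/2}$.*

*(b) Each $z\in\mathcal N(\eta)$ satisfies (1) with constants $a_1/2$ and $2a_2$, and $\|\log\widehat\Omega(z)\|\le C\eta$.*

*(c) If $z,z'\in\mathcal N(\eta)$ and $\|x-z\|\le\eta\sqrt T$, then*
$$\|\rho(z')-\rho(z)\|\le C\|z'-z\|,\qquad\|\{I-P(x)\}\{\rho(z')-\rho(z)\}\|\le C\eta\|z'-z\| .$$

*Proof.* Part (a) is Gaussian isoperimetry. The first claim in (b) follows from (8).

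Suppose that $z,z'$ are regular and $\Omega=\widehat\Omega(z)$ has $\|\log\Omega\|\le1$. Stationarity at $z$ gives
$$z'^\top GHGz'-\operatorname{tr}H=(z'-z)^\top GHG(z'+z).$$
So Lemma 2 applies to $z'$ with $\sigma=C\|z'-z\|$. Taking $z\in\mathcal G$ and using (8) proves the rest of (b).

For arbitrary $z,z'\in\mathcal N(\eta)$, part (b) gives $\widehat\Omega(z')=\Omega[H]$ with $\|H\|\le C\eta$. Lemma 2(c) then gives $\|H\|_F\le C\|z'-z\|$. Put $H'=G^{-1}HG\in\mathfrak g$ and $\phi(s)=(e^s-1)/s$. Then
$$\rho(z')-\rho(z)=\{\widehat\Omega(z')-I\}(z'-z)+G\phi(H)G\,H'z .$$
Here $\|G\phi(H)G-I\|\le C\eta$ and $\|H'z\|\le C\|z'-z\|$. By (8), $\|H'(z-x)\|\le C\eta\|z'-z\|$. The right side is therefore within $C\eta\|z'-z\|$ of $H'x\in\mathfrak gx$, and both bounds follow. ∎

**Lemma 4.** *An odd $L$-Lipschitz map from a symmetric subset of a Euclidean space into $\mathbb R^k$ has an extension $F$ such that, for standard Gaussian $Z$,*
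$$\mathbb Ee^{v^\top F(Z)}\le e^{L^2\|v\|^2/2},\qquad\mathbb P\{\|F(Z)\|>2L\sqrt k\}\le e^{-k/2}.$$

*Proof.* Take the odd part of a Kirszbraun extension. It is $L$-Lipschitz and has mean zero. The Poincaré inequality gives $\mathbb E\|F\|^2\le kL^2$. Both claims follow from Gaussian concentration. ∎

## Appendix B. Proof of Theorem 2

Put $U_i=\Omega_i^{1/2}A_iJ^{-1/2}$, $\theta=J^{1/2}(b-\beta)$ and $N=T/h$. Then
$$\sum_iU_i^\top U_i=I_k,\qquad\|U_i\|^2\le h,\qquad k/N=hqd\le\varepsilon^2 .$$
By (9), we may replace the residuals by $Z_i-U_i\theta$. Write $\mathbf Z$ and $U$ for the stacked $Z_i$ and $U_i$. The oracle corresponds to $\theta_0=U^\top\mathbf Z$. Define
$$F_{\mathbf Z}(\theta)=\sum_iU_i^\top\rho(Z_i-U_i\theta).$$

**A Lipschitz bound.** Let $\mathcal E_0$ be the event that all $Z_i\in\mathcal N(2\varepsilon)$ and $\|\sum_iU_i^\top P(Z_i)U_i\|\le C_1\varepsilon^2$. Since $\varepsilon^2T\ge d+\log n$, the first requirement fails with probability at most $e^{-d}$. By (10) and matrix Chernoff, the second fails with probability at most $qd^M2^{-C_1qd}\le e^{-d}$, for a large constant $C_1$.

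On $\mathcal E_0$, any vectors $v_i$ satisfy
$$\Big\|\sum_iU_i^\top v_i\Big\|\le C\varepsilon\Big(\sum_i\|v_i\|^2\Big)^{1/2}+\Big(\sum_i\|\{I-P(Z_i)\}v_i\|^2\Big)^{1/2}.$$
Let $\mathbf Z,\mathbf Z'\in\mathcal E_0$, $\varepsilon\le u\le\eta_0/3$ and $\|\theta\|,\|\theta'\|\le u\sqrt N$. All residuals then lie in $\mathcal N(3u)$. Lemma 3(c) with $x=Z_i$ gives
$$\|F_{\mathbf Z'}(\theta')-F_{\mathbf Z}(\theta)\|\le Cu\,\|\mathbf Z'-\mathbf Z-U(\theta'-\theta)\|. \tag{11}$$
In particular, $\mathbf Z\mapsto F_{\mathbf Z}(0)$ is odd and $C\varepsilon$-Lipschitz on $\mathcal E_0$. By Lemma 4, the symmetric event
$$\mathcal E=\mathcal E_0\cap\{\|\theta_0\|\le2\sqrt k,\ \|F_{\mathbf Z}(0)\|\le\sqrt k\}$$
has probability at least $1-Ce^{-d}$.

**Convergence.** Fix a small constant $u_0$, set $c_0=u_0^2$, and require $\varepsilon\le u_0/12$. Condition (7) defines the ball $\mathcal B=\{\|\theta\|\le u_0\sqrt N\}$. On $\mathcal E$, the map $\theta\mapsto\theta_0+F_{\mathbf Z}(\theta)$ is a $1/2$-contraction of $\mathcal B$ into itself. Its fixed point satisfies $\|\theta_*\|\le6\sqrt k\le u_0\sqrt N/2$.

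For $\theta\in\mathcal B$, put $W=\sum_iU_i^\top\widehat\Omega(Z_i-U_i\theta)U_i$. Lemma 3(b) gives $\|W-I\|\le Cu_0$. One step of the algorithm produces $\theta^+=\theta+W^{-1}\{\theta_0-\theta+F_{\mathbf Z}(\theta)\}$, so
$$\theta^+-\theta_*=(I-W^{-1})(\theta-\theta_*)+W^{-1}\{F_{\mathbf Z}(\theta)-F_{\mathbf Z}(\theta_*)\}.$$
For small $u_0$ this has norm at most $\|\theta-\theta_*\|/4$. It follows that $\theta^+\in\mathcal B$, and the iteration converges to $\theta_*$.

**Accuracy.** The difference $\xi=\theta_*-\theta_0=F_{\mathbf Z}(\theta_*)$ is odd in $\mathbf Z$. For two points of $\mathcal E$, inequality (11) with $u=6\varepsilon$ gives
$$\|\xi'-\xi\|\le C\varepsilon\big\{\|(I-UU^\top)(\mathbf Z'-\mathbf Z)\|+\|\xi'-\xi\|\big\}.$$
So $\xi$ is $C\varepsilon$-Lipschitz on $\mathcal E$, and Lemma 4 supplies the required extension. The residuals at $\theta_*$ lie in $\mathcal N(8\varepsilon)$, so Lemma 3(b) gives the bound on $\widehat J$.

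Finally, under the comparability assumption, ordinary least squares is centered Gaussian in the $\theta$ coordinates, with covariance at most $\kappa^2I$. Its squared norm is at most $4\kappa^2k\le c_0N$, except with probability $e^{-k/2}\le e^{-d}$. ∎

## Appendix C. Proof of Theorem 1 under Condition B

By Theorem 2, it suffices to verify (7) for the initial estimator. Put $\Lambda(Z,\Delta)=\Phi(Z-\Delta)-\Phi(Z)$.

**Proposition 1.** *Under Condition B there are constants $\lambda,\eta_1,c>0$ such that, if $\gamma\le\eta_1^2$, then for every $\Delta\in\mathbb R^p$,*
$$\mathbb E\big[e^{-\lambda\Lambda(Z,\Delta)};\,Z\in\mathcal N(\eta_1)\big]\le(1+\|\Delta\|^2/T)^{-cT}.$$

*Proof.* Write $y=\|\Delta\|^2/T$. Condition B says that $d^2\le KT$.

We twice use the following variational inequality, as in Catoni and Giulini (2017). Suppose $\mathbb Ee^{X(V)}=1$ for each $V$, and let $\pi$ be a fixed probability measure. Then $\Xi=\int e^Xd\pi$ has mean one, and simultaneously for all $\pi'$,
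$$\int X\,d\pi'\le\mathrm{KL}(\pi',\pi)+\log\Xi. \tag{12}$$

**Step 1: a bound for all shifts.** We show that
$$\mathbb E\exp\big[\{f_Z(I)-\Phi(Z-\Delta)\}/2\big]\le e^{C_2T}(1+y)^{-c_2T}. \tag{13}$$
For a positive definite matrix of any size, put
$$\ell(\Omega)=\log\det\{(I+\Omega)/2\}-\tfrac12\log\det\Omega .$$
This is the sum of $\omega(s)=\log\cosh(s/2)$ over the log-eigenvalues $s$ of $\Omega$. The function $t\mapsto\ell(\Omega[tH])$ is convex, because expansion in principal minors writes $\det(I+e^{tH}\Omega)$ as a positive combination of exponentials in $t$.

Factor a given $\Omega^*\in\mathcal K$ so that $p_m^{-1}\log\det\Omega^*_m$ does not depend on $m$. We claim that
$$p_{-m}\ell(\Omega_m^*)\le4\ell(\Omega^*). \tag{14}$$
Let the $s_m$ be independent, uniformly chosen log-eigenvalues of the factors. Put $s=\sum_ms_m$ and $a=(1-1/M)\mathbb Es$. By Jensen's inequality, both $\mathbb E\omega(s_m+a)$ and $\omega(a)$ are at most $\mathbb E\omega(s)$. Convexity and $\omega(2x)\le4\omega(x)$ give $\omega(s_m)\le2\omega(s_m+a)+2\omega(a)$. Taking expectations and multiplying by $p$ proves (14).

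Put $r_m=p_{-m}/(16M)$, which is at least $2(p_m+1)$ for small $\gamma$. Let $V_1,\dots,V_M$ be independent, where $V_m$ has density proportional to $e^{-r_m\ell(V)}$ with respect to the congruence-invariant measure on positive definite $p_m\times p_m$ matrices. This is the type II matrix beta distribution (Gupta and Nagar, 2000). It is invariant under inversion, so $\mathbb E\log\det V_m=0$. Its mean is $\mu_mI$, where $\mu_m=r_m/(r_m-p_m-1)$. With $\mu=\prod_m\mu_m$, we have
$$\mu\le2^M,\qquad p\log\mu\le Cd^2,\qquad r_mp_m\log\mu_m\le Cd^2 .$$

Let $\pi$ be the law of $(V_m)_m$ and $\pi'$ the law of $(\Omega_m^{*1/2}V_m\Omega_m^{*1/2})_m$. Write $\Omega$ for the Kronecker product of the tuple. Invariance of the reference measure, $\ell\ge0$, concavity of $\log\det$ and (14) give
$$\mathrm{KL}(\pi',\pi)\le\sum_mr_m\{\ell(\Omega_m^*)+p_m\log\mu_m\}\le\ell(\Omega^*)/4+Cd^2 .$$

The Gaussian affinity formula shows that $\mathbb Ee^{X(\Omega)}=1$ for
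$$X(\Omega)=\tfrac12\{f_Z(I)-f_{Z-\Delta}(\Omega)\}+\tfrac12\ell(\Omega)+\tfrac14\Delta^\top(I+\Omega^{-1})^{-1}\Delta .$$
We average its terms under $\pi'$.

- Directly, $\int f_z(\Omega)\,d\pi'=f_z(\mu\Omega^*)+(p/2)\log\mu$.
- Inversion symmetry and the convexity of $\ell$ give $\int\ell(\Omega)\,d\pi'\ge\ell(\Omega^*)$.
- Operator convexity of the inverse gives $\int(I+\Omega^{-1})^{-1}d\pi'\succeq(I+\mu\Omega^{*-1})^{-1}\succeq ce^{-u}I$, where $u=\|\log\Omega^*\|$.

Some factor of $\Omega^*$ has a log-eigenvalue of absolute value at least $u/M$. So (14) also gives $\ell(\Omega^*)\ge cTu-CT$. Inserting these bounds into (12) yields
$$\tfrac12\{f_Z(I)-f_{Z-\Delta}(\mu\Omega^*)\}\le\log\Xi+CT-cT(u+ye^{-u}).$$
Now $u+ye^{-u}\ge\log(1+y)$, and $\mu\Omega^*$ ranges over $\mathcal K$. This proves (13).

Since $\Phi(Z)\le f_Z(I)$, (13) also bounds $\mathbb Ee^{-\Lambda/2}$. Choose $L\ge1$ with $c_2\log(1+L)\ge2C_2$. For $y\ge L$ and $\lambda\le1/2$, the proposition follows by Jensen's inequality.

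**Step 2: small shifts.** Let $y\le\eta_*^2$, where $\eta_*$ is a small constant and $\eta_1\le\eta_*$. For $Z\in\mathcal N(\eta_1)$, put $\Omega'=\widehat\Omega(Z-\Delta)$. Then
$$\Lambda\ge f_{Z-\Delta}(\Omega')-f_Z(\Omega')=-\Delta^\top\psi(Z-\Delta)-\tfrac12\Delta^\top\Omega'\Delta .$$
Substitute $\psi(Z-\Delta)=\psi(Z)-\Delta+\rho(Z-\Delta)-\rho(Z)$ and apply Lemma 3 with $\eta=2\eta_*$. For small $\eta_*$ this gives
$$\Lambda\ge-\Delta^\top\psi(Z)+\tfrac14\|\Delta\|^2-C\|P(Z)\Delta\|^2 .$$

Put $Q=\sum_m\|\Delta_{(m)}Z_{(m)}^\top\|_F^2/p_{-m}$. By (8), $|\Delta^\top HZ|\le\|H\|_FQ^{1/2}$ on $\mathfrak g$. Lemma 3(b) then gives $\|P(Z)\Delta\|^2\le CQ$. The quadratic form $Q$ has trace at most $M\gamma\|\Delta\|^2$ and norm at most $M$. Hence $\mathbb Ee^{sQ}\le e^{2sM\gamma\|\Delta\|^2}$ for $0\le s\le1/(4M)$.

The function $\Delta^\top\psi$ is odd and $C\|\Delta\|$-Lipschitz on $\mathcal N(\eta_1)$. By Lemma 4 and the Cauchy–Schwarz inequality, the expectation in the proposition is at most
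$$\exp\{(-\lambda/4+C\lambda^2+C\lambda\gamma)\|\Delta\|^2\}\le e^{-\lambda\|\Delta\|^2/8}\le(1+y)^{-\lambda T/8},$$
provided that $\lambda$ and $\gamma$ are small.

**Step 3: intermediate shifts.** Let $\eta_*^2\le y\le L$ and $Z\in\mathcal N(\eta_1)$. For every $\Omega$,
$$f_{Z-\Delta}(\Omega)-\Phi(Z)=\{f_Z(\Omega)-\Phi(Z)\}-Z^\top\Omega\Delta+\tfrac12\Delta^\top\Omega\Delta. \tag{15}$$
Let $\mathcal D=\{\widehat\Omega(Z)[H]:\|H\|_F\le R\sqrt T\}$ with $R\ge1$. By Lemma 2(a) and convexity, the term in braces is at least $cRT$ on the boundary of $\mathcal D$. Fix $R$ with $cR\ge L+3$, and put $\tau=\eta_*^2e^{-1-R\sqrt M}/4$.

Suppose that
$$\sup_{\Omega\in\mathcal D}|Z^\top\Omega\Delta|\le\tau T. \tag{16}$$
Then (15) is at most $(L+1)T$ at the center of $\mathcal D$ and at least $(L+2)T$ on its boundary. By convexity, its infimum over $\mathcal K$ is attained in $\mathcal D$. On $\mathcal D$, its last term is at least $2\tau T$. Therefore (16) implies $\Lambda\ge\tau T$.

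We now bound the probability that (16) fails. By (8) and Lemma 3(b), each $\Omega\in\mathcal D$ has factors with
$$\|\Omega_m\|\le C,\qquad\|\Omega_m-I\|_F^2\le C(\eta_1^2d+1),$$
where $C$ does not depend on $\eta_1$. Under $\pi$, let the matrices $V_m$ have mean $I$ and independent Gaussian entries of variance $1/p_m$. Under $\pi'$, shift their means to $\Omega_m$. Then
$$\mathrm{KL}(\pi',\pi)=\tfrac12\sum_mp_m\|\Omega_m-I\|_F^2\le C(\eta_1^2d^2+d)\le C\eta_1^2T .$$
For $V=V_M\otimes\cdots\otimes V_1$, we have $\int V\,d\pi'=\Omega$ and $\int V^\top V\,d\pi'=\bigotimes_m(\Omega_m^2+I)\preceq CI$.

Apply (12) to $X(V)=\pm sZ^\top V\Delta-s^2\|V\Delta\|^2/2$, and apply Markov's inequality to $\Xi$. Outside an event of probability $2e^{-x}$,
$$s\sup_{\Omega\in\mathcal D}|Z^\top\Omega\Delta|\le Cs^2LT+C\eta_1^2T+x .$$
Choose a constant $s>0$ with $CsL\le\tau/3$, put $x=s\tau T/3$, and require $C\eta_1^2\le s\tau/3$. This gives (16).

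On the exceptional event we use the Cauchy–Schwarz inequality and (13). For $\lambda\le1/4$, the expectation in the proposition is then at most
$$e^{-\lambda\tau T}+(2e^{-x})^{1/2}e^{2\lambda C_2T}.$$
Choose $\lambda$ small enough that $2\lambda C_2T\le x/4$ and that Step 2 applies. Then decrease $\eta_1$, which forces $T$ to be large. The last display is at most $e^{-cT}$, which suffices because $y\le L$. ∎

**Concentration of the tempered draw.** In the coordinates of Appendix B, the density (3) is proportional to
$$D(\theta)=\exp\Big\{-\lambda\sum_i\Lambda(Z_i,U_i\theta)\Big\}.$$
On $\mathcal E$, evaluating each $f_{Z_i-U_i\theta}$ at $\widehat\Omega(Z_i)$ gives
$$\sum_i\Lambda(Z_i,U_i\theta)\le-\theta^\top\sum_iU_i^\top\psi(Z_i)+\|\theta\|^2 .$$
Hence $\int D\ge\int e^{-\lambda\|\theta\|^2}d\theta\ge1$.

The numbers $\|U_i\theta\|^2$ sum to $\|\theta\|^2$, and each is at most $h\|\theta\|^2$. Independence, Proposition 1 and concavity of the logarithm give
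$$\mathbb E\{D(\theta);\mathcal E\}\le\prod_i(1+\|U_i\theta\|^2/T)^{-cT}\le(1+\|\theta\|^2/N)^{-cN}.$$
Since $k/N$ is small, Bernoulli's inequality gives
$$\int(1+\|\theta\|^2/N)^{-cN/2}d\theta\le\int\{1+c\|\theta\|^2/(2k)\}^{-k}d\theta\le C^k .$$
By Fubini's theorem, $\int D$ is finite almost surely on $\mathcal E$, and
$$\mathbb P(\widetilde\beta^{\rm T}\text{ violates (7)};\,\mathcal E)\le C^k(1+c_0)^{-cN/2}\le e^{-k}.$$
The last inequality uses $k/N\le\varepsilon^2$. ∎

## Appendix D. Proof of Theorem 1 under Condition C

For any invertible Kronecker matrix $G$, the definition of $\mathcal A$ gives
$$\mathcal A(Gy,Gv)=\mathcal A(y,v),\qquad\mathcal A(y+sv,v)=\mathcal A(y,v)+s,\qquad\mathcal A(-y,v)=-\mathcal A(y,v). \tag{17}$$

**Lemma 5.** *For all $y$ and $v$, the set $\mathcal A(y,v)$ has at most $Cd$ elements.*

*Proof.* Let $\Phi^{\mathbb C}$ be the version of $\Phi$ for complex tensors and Hermitian factors. Optimizing over the scale gives
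$$\Phi^{\mathbb C}(x)=p\log\inf_g\|gx\|+\text{constant},$$
where $g$ ranges over $\prod_m\mathrm{SL}(p_m,\mathbb C)$.

Let $\Pi_j$ be the orthogonal projection onto the invariant vectors in the $j$th tensor power. A theorem of Franks and Walter (2020), also derivable from Zhang (1994), states that
$$\inf_g\|gx\|=\limsup_{j\to\infty}\|\Pi_jx^{\otimes j}\|^{1/j}.$$
By invariance, every term on the right is at most the left side, so the upper limit is a supremum. Thus $\varphi(\zeta)=\Phi^{\mathbb C}(y-\zeta v)$ is a supremum of subharmonic functions on $\mathbb C$. It is also upper semicontinuous, being an infimum of continuous functions. Hence it is subharmonic, or identically $-\infty$.

Let $t\in\mathcal A(y,v)$, with $z,w$ as in (4), and put $r=\delta_0\sqrt T/\|w\|$. The conditions (4) extend to complex $H$ by separating real and imaginary parts. For $|\zeta|\le2r$, the vector $x=z-\zeta w$ is regular by (8). For Hermitian $H\in\mathfrak g+\mathrm i\mathfrak g$, it satisfies
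$$|x^*Hx-\operatorname{tr}H|\le2|\zeta|\,|z^\top Hw|+|\zeta|^2\|H\|\|w\|^2\le C\delta_0|\zeta|\,\|w\|\,\|H\|_F .$$
Apply the complex form of Lemma 2 with $\Omega=I$. Since $z^\top w=0$, for small $\delta_0$ we obtain
$$\tfrac38|\zeta|^2\|w\|^2\le\varphi(t+\zeta)-\varphi(t)\le\tfrac12|\zeta|^2\|w\|^2,\qquad|\zeta|\le2r,$$
with $\varphi(t)$ finite. The means of $\varphi$ over the circles of radii $r$ and $r/2$ about $t$ therefore differ by at least $\delta_0^2T/4$.

Normalize the Riesz measure so that $\log|\zeta|$ has unit mass. By Jensen's formula, the disc of radius $r$ about $t$ has mass at least $\delta_0^2T/(4\log2)$. The total mass is at most $p$, because $\varphi(\zeta)\le p\log(1+|\zeta|)+O(1)$.

It remains to show that these discs are disjoint. Let $s$ be real with $0<|s|\le2r$, and put $x=z-sw$. Lemma 2 gives $\widehat\Omega(x)=e^H$ with $\|H\|_F\le C\delta_0|s|\|w\|$. Hence
$$\big|w^\top\widehat\Omega(x)x+s\|w\|^2\big|\le C\|w\|\|Hx\|\le C\delta_0|s|\|w\|^2,$$
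so $w^\top\widehat\Omega(x)x\ne0$. By (9), membership of $t+s$ in $\mathcal A(y,v)$ would force this quantity to vanish. Two elements of $\mathcal A(y,v)$ are therefore more than twice the larger radius apart. The discs are disjoint, so there are at most $Cp/T=Cd$ of them. ∎

**Lemma 6.** *If $\gamma\le c$, then for every $\Delta$,*
$$\mathbb E\,\mathcal S(Z,\Delta)=0,\qquad\mathbb E\,\mathcal S(Z-\Delta,\Delta)\le-c\min(1,\|\Delta\|).$$

*Proof.* Assume $\Delta\ne0$, since otherwise $\mathcal A$ is empty. By (17), the set $\mathcal A(Z,\Delta)$ is symmetric in law. This proves the first claim. It also gives
$$\mathbb E\,\mathcal S(Z-\Delta,\Delta)=\tfrac12\mathbb E\sum_{t\in\mathcal A(Z,\Delta)}\{\operatorname{sign}(t-1)+\operatorname{sign}(-t-1)\}\le-\mathbb P\{\mathcal A(Z,\Delta)\cap(-1,1)\ne\emptyset\}.$$

Put $e=\Delta/\|\Delta\|$, and fix a constant $\eta$ that is small relative to $\delta_0$. By Lemmas 3 and 4 and (10), with probability at least $1/2$,
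$$Z\in\mathcal N(\eta),\qquad\|P(Z)e\|\le\eta,\qquad|e^\top\psi(Z)|\le C_3,\qquad|e^\top Z|\le C_3 .$$
On this event, Lemma 3(c) gives
$$|e^\top\psi(Z-te)-e^\top\psi(Z)+t|\le C\eta|t|\quad\text{for }|t|\le\eta\sqrt T .$$
So the continuous function $e^\top\psi(Z-te)$ has a zero with $|t|\le2C_3$.

At this zero, take $G=\widehat\Omega(Z-te)^{1/2}$, $z=G(Z-te)$ and $w=Ge$. Then $z^\top w=0$, and stationarity gives the first condition in (4). We have $\|G-I\|\le C\eta$. For $H\in\mathfrak g$ and $H'=G^{-1}HG$, both $\|H'-H\|_F$ and $\|Hz-H'Z\|$ are at most $C\eta\|H\|_F$. Together with Lemma 3(b) and $\|P(Z)e\|\le\eta$, this gives the other two conditions. Thus $t\in\mathcal A(Z,e)$.

Write $Z=Z^\perp+Z_0e$, where $Z_0=e^\top Z$ is standard normal and independent of $Z^\perp$. By (17), $\mathcal A(Z^\perp,e)$ meets $[-3C_3,3C_3]$ with probability at least $1/2$. Finally,
$$\mathcal A(Z,\Delta)=\{\mathcal A(Z^\perp,e)+Z_0\}/\|\Delta\| .$$
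Conditioning on $Z^\perp$ shows that this set meets $(-1,1)$ with probability at least $c\min(1,\|\Delta\|)$. ∎

**Accuracy of the symmetry estimator.** We use a result of Goldberg and Jerrum (1995). Suppose a class of sets is defined by a first-order formula over the reals with boundedly many quantifier blocks. If the numbers of variables and atomic predicates and the degrees are polynomial in a size parameter, then so is the VC dimension of the class.

By Lemma 5, $\mathcal S$ is a signed sum of at most $Cd$ indicators, each stating that $\mathcal A$ has at least $j$ positive, or at least $j$ negative, elements. Regard $(y_i,X_i)$ as the instance and $(b,v)$ as the parameter. Each statement is a formula that quantifies existentially over $j$ pairs $(t,G)$ and then universally over $H$. Its numbers of variables and predicates and its degrees are polynomial in $pq$. Each indicator class therefore has VC dimension at most $(pq)^C$.

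Symmetrization, the VC maximal inequality and the bounded differences inequality now show that, with probability at least $1-e^{-d}$,
$$\sup_{b,v}\Big|\sum_i\{\mathcal S(y_i-A_ib,A_iv)-\mathbb E\,\mathcal S(y_i-A_ib,A_iv)\}\Big|\le e_n:=\sqrt n\,(pq)^C .$$
On this event, the criterion (5) is at most $e_n$ at $b=\beta$, and hence also at $\widetilde\beta^{\rm S}$.

Take $v=\widetilde\beta^{\rm S}-\beta$ and $\theta=J^{1/2}v$. The uniform bound, (17) and Lemma 6 give
$$2e_n\ge c\sum_i\min(1,\|U_i\theta\|^2)\ge c\min(\|\theta\|^2,1/h).$$
For large $C_0$, Condition C makes $2e_n<c/h$. Thus $\|\theta\|^2\le1/h\le c_0T/h$, which is (7). ∎

## Appendix E. Proof of Theorem 3

Matricize along a largest mode, so that observations are $d\times T$ matrices. Give observation $i$ the precision $I_d+tu_iu_i^\top$ on that mode and the identity on the other modes. The $u_i$ are independent and uniform on the unit sphere. A typical error is
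$$E=(I-uu^\top)Z+(1+t)^{-1/2}uw^\top,\qquad w=Z^\top u .$$

**The information in one observation.** The location score of the mixture is $E+t\Gamma E$, where $\Gamma=\mathbb E(uu^\top\mid E)$. Put $\mathcal I_t=\mathbb E\|E+t\Gamma E\|_F^2$. We claim that, for fixed dimensions,
$$\limsup_{t\to\infty}\mathcal I_t/t\le(T-d+1)_+ . \tag{18}$$
Since $\mathbb E\|E\|_F^2\le p$, it suffices to bound $t\,\mathbb E\|\Gamma E\|_F^2$.

The conditional density of $u$ is proportional to $\exp(-t\|E^\top u\|^2/2)$. So $\Gamma$ is diagonal in an eigenbasis of $EE^\top$, with entries $\Gamma_j\ge0$ summing to one. Let $s_1\ge\dots\ge s_d$ be the singular values of $E$, padded with zeros. Then
$$t\|\Gamma E\|_F^2=t\sum_j\Gamma_j^2s_j^2,\qquad t\sum_j\Gamma_js_j^2\le V_t:=\mathbb E(\|w\|^2\mid E).$$
The variables $V_t$ are uniformly integrable.

Put $r=\min(d-1,T)$. Then $s_r$ is at least the $r$th singular value of $(I-uu^\top)Z$, which is almost surely positive and does not depend on $t$. Hence
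$$t\sum_{j\le r}\Gamma_j^2s_j^2\le V_t\min\{1,V_t/(ts_r^2)\}\to0\quad\text{in }L^1 .$$
If $d>T$, the remaining singular values vanish. If $d\le T$, only $s_d$ remains. It is at most the distance from $E^\top u$ to the row space of $(I-uu^\top)Z$. Since $w$ is independent of that row space, $\mathbb E(ts_d^2)\le T-d+1$. This proves (18).

**A Bayesian bound.** Independently draw $\beta\sim N(0,\sigma^2I)$ with $\sigma^2=Rd/(8nt)$. Hardy's inequality states that, for $p\ge3$ and any $b_0\in\mathbb R^p$,
$$\int\frac{F(b)^2}{\|b-b_0\|^2}\,db\le\frac4{(p-2)^2}\int\|\nabla F\|^2 .$$
Apply it to the square root of the posterior density, with $b_0=\check\beta$, and average over the data. The prior score and the $n$ likelihood scores are uncorrelated, so
$$\mathbb E\|\check\beta-\beta\|^{-2}\le\frac{n\mathcal I_t+p/\sigma^2}{(p-2)^2}. \tag{19}$$

Choose $\delta\to0$ with $\delta^2n/(d\log d)\to\infty$. Let $\mathcal F$ be the event that $\|\beta\|^2\le4\sigma^2p$ and all eigenvalues of $\sum_iu_iu_i^\top$ lie in $[(1-\delta)n/d,(1+\delta)n/d]$. By matrix Chernoff and the $\chi^2$ tail bound, $\mathbb P(\mathcal F)\to1$ uniformly in $t$.

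For $t\ge2d$ and $\delta\le1/2$, on $\mathcal F$ we have
$$\{n+(1-\delta)nt/d\}I\preceq J\preceq(2nt/d)I .$$
It follows that $h\le2d/n$ and $\|\beta\|_J^2\le Rp$, so the parameter lies in $\Theta(R)$. By Markov's inequality and (19), the infimum in the theorem is at most
$$\mathbb P(\mathcal F^c)+\frac x{1-\delta}\Big(\frac p{p-2}\Big)^2\Big(\frac{\mathcal I_t}{tT}+\frac8R\Big).$$
Let $t\to\infty$ and use (18). If $T<d$, then $(T-d+1)_+=0$. Otherwise $T\ge\sqrt p$, and $(T-d+1)/T=1-\gamma+o(1)$. ∎

## Appendix F. Proofs of the corollaries

**Corollary 1.** Since $\gamma\to0$ and $M$ is fixed, $d\to\infty$. Parts (a) and (b) follow from (6), because $J^{1/2}(\widehat\beta^{\rm GLS}-\beta)\sim N(0,I_k)$. A union bound gives
$$\max_j\frac{|\widehat\beta_j-\beta_j|}{\{(\widehat J^{-1})_{jj}\}^{1/2}}<2\sqrt{\log(pq)}$$
with probability tending to one. Together with the bound on $\widehat J$ in (6), this implies (c). ∎

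**Corollary 2.** If $\gamma\to0$, then $\varepsilon\to0$ and $nh^2\le4d^2/n\le p^{-C_0}$ for large $\alpha$. So Corollary 1(a) applies. Otherwise $\gamma\ge\gamma_0>0$ along a subsequence. Apply Theorem 3 with $x>1$ chosen so that $x(1-\gamma_0)_+<1$. ∎

**Corollary 3.** The leverage $h$ is unchanged by a common Kronecker change of response coordinates. We may therefore assume that $\mathbb E\Omega_i=I$ and that the law of $\Omega_i$ is invariant under orthogonal transformations of each mode. Constants may now depend on the $\nu_m$ and on the implied constants in the hypotheses.

Chi-square and Wishart tail bounds give $\mathbb P(\|\Omega_i\|>\kappa)\le n^{-2}$ for $\kappa=C\log^Mn$. By invariance, $\mathbb E(\Omega_i;\|\Omega_i\|\le\kappa)$ is scalar. It is at least $I/2$ for large $n$, because $\operatorname{tr}\Omega_i/p$ has a bounded second moment. Matrix Chernoff, applied to the truncated summands, gives
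$$J\succeq\tfrac14\Big(\sum_iX_iX_i^\top\Big)\otimes\mathbb E\Omega_1\qquad\text{and}\qquad h\le C\kappa/n,$$
except with probability $1/n+pq\,e^{-cn/\kappa}\to0$. On this event $\varepsilon\to0$, and Condition B holds. Apply Corollary 1 conditionally on the latent matrices. ∎

**The Wishart example.** Here $\mathbb E\Omega_1=\prod_m(p_m+\nu_m-1)I\succeq cpI$. The last display gives $J\succeq cnpI$ with probability tending to one. Corollary 1(a) then gives $\|\widehat\beta-\beta\|^2=O_P(1/n)$.

Given the latent matrices, a mean with scalar weights summing to one has risk at least $\{\sum_i1/\operatorname{tr}(\Omega_i^{-1})\}^{-1}$. Each $1/(S_m^{-1})_{jj}$ is $\chi^2_{\nu_m}$. The arithmetic–harmonic mean inequality therefore gives $\mathbb E\{1/\operatorname{tr}(S_m^{-1})\}\le\nu_m/p_m$. Independence across modes and Jensen's inequality give the lower bound $p/(n\prod_m\nu_m)$. ∎
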